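\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\title[Simplex-volume model under switching]
{The simplex-volume interaction model under arbitrary switching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\numberwithin{equation}{section}

\newcommand{\bbr}{\mathbb R}
\newcommand{\bbb}{\mathbb B}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cX}{\mathcal X}
\newcommand{\cY}{\mathcal Y}
\newcommand{\cK}{\mathcal K}
\newcommand{\cM}{\mathcal M}
\newcommand{\cE}{\mathcal E}
\newcommand{\bC}{\mathbf C}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\Lip}{\operatorname{Lip}}
\newcommand{\dist}{\operatorname{dist}}
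\newcommand{\tr}{\operatorname{tr}}

\begin{document}


\begin{abstract}
Kim, Park and Shim generalized the linear consensus model to the gradient flow of the squared volumes of $n$-simplices, and studied it on a fixed network. We let the coupling strength of each simplex be an arbitrary non-negative, locally integrable function of time. We prove that every solution still converges, and that every simplex of infinite total strength degenerates in the limit. No connectivity, dwell-time or boundedness assumption is needed. The proof bounds the squared displacement by the loss of moment of inertia, so trajectories have finite $2$-variation. This exponent is optimal: trajectories have finite length for $n=1$, but for each $n\ge2$ and $p<2$ there is a solution of infinite $p$-variation. In a second contrast with the linear model, arbitrarily small asymmetries in the coupling can cause perpetual rotation. We also prove convergence of the explicit batch scheme with small steps for every sequence of batches.
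\end{abstract}

\maketitle

\section{Introduction}\label{sec:1}

In many models of collective motion the interaction network changes with time. Links fail and recover, agents leave each other's range, and numerical schemes activate only a few interactions per step \cite{DHJ, JLL}. The same happens when the interactions involve groups of agents \cite{NLS}. It is then important to know which asymptotic properties hold however the network changes.

For pairwise linear interactions there is a complete answer. Consider
\begin{equation}\label{A-1}
\dot x_i=\sum_{j=1}^N a_{ij}(t)(x_j-x_i),\qquad a_{ij}=a_{ji}\ge0,\qquad i\in[N]:=\{1,\dots,N\},
\end{equation}
with locally integrable weights. Hendrickx and Tsitsiklis \cite{HT} showed that every solution converges and has finite length, and that $x_i$ and $x_j$ have the same limit whenever $\int_0^\infty a_{ij}\,\dd t=\infty$. Moreau \cite{Mo} had earlier obtained a convergence theorem in discrete time. Symmetry can even be weakened to \emph{type-symmetry}, which means that $a_{ij}\le Ka_{ji}$ for some constant $K$. The proof in \cite{HT} uses the order of the real line: for \eqref{A-1}, in each coordinate, the sum of the $k$ smallest values never decreases.

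Kim, Park and Shim \cite{KPS} replaced the squared distances in the potential of the linear model by squared volumes of $n$-simplices. They showed that under all-to-all coupling the particles converge to points of a common $(n-1)$-dimensional affine subspace, and they studied a diffusive mean-field version in \cite{KPS2}. To save computation, they also proposed in \cite{KPS} a reduced model with fewer simplices. That model was motivated by switching networks and random batches, but its set of simplices is kept fixed. This leaves the following question.

\begin{quote}
(Q): ``If the simplices are switched on and off in an arbitrary manner, must the particles still come to rest?''
\end{quote}

The standard arguments do not decide (Q). For $n\ge2$ a particle may leave the convex hull of the initial data, so the ordering argument is lost. The monotonicity of mutual distances used in \cite{KPS} depends on all-to-all coupling. The \L ojasiewicz method \cite{Lo} needs one fixed potential. The moment of inertia does decrease, but a step of size $\varepsilon$ may lower it by only $O(\varepsilon^2)$, which leaves room for endless drift.

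We obtain three results. First, the answer to (Q) is yes in every dimension and for every $n$. If $\cX$ denotes the configuration and $E$ its moment of inertia, then
\begin{equation}\label{A-2}
\|\cX(t)-\cX(s)\|^2\le C\big(E(\cX(s))-E(\cX(t))\big),\qquad 0\le s\le t,
\end{equation}
where $C$ is independent of the weights, the initial data and the ambient dimension (Theorem \ref{T3.1}). Second, the two stronger features of the linear theory fail. For each $n\ge2$, the exponent $2$ in \eqref{A-2} is the best variation exponent valid for all $N$, and trajectories may have infinite length (Theorem \ref{T3.2}). Already for $n=2$, type-symmetry does not imply convergence for any $K>1$ (Proposition \ref{P3.1}). Third, \eqref{A-2} survives explicit time discretization, so the reduced model converges when its simplices are reselected at each step (Theorem \ref{T4.1}).

The closest precedent for \eqref{A-2} that we know is due to Kirchheim, Kopeck\'a and M\"uller \cite{KKM1, KKM2}. They proved an inequality of the same form for products of orthogonal projections onto finitely many linear subspaces. Here the linear structure is absent: the potentials have degree $2n$ and their zero sets are singular and nonconvex. We therefore prove an estimate for switched gradient flows of arbitrary non-negative polynomials, using the Lipschitz stratifications of Mostowski and Parusi\'nski \cite{Mos, Pa1, Pa2}. Stratifications have recently been used to follow subgradient sequences of a single function from one stratum to another \cite{CS, LS}. Those estimates involve the values of that function and the step sizes, and they do not cover switching between potentials.

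Section \ref{sec:2} sets up the model. Section \ref{sec:3} contains the convergence theorem and the two counterexamples, Section \ref{sec:4} treats the discrete scheme, and Section \ref{sec:5} lists what remains open. The two long proofs are in the appendices.

\medskip
\noindent\textbf{Notations.} Throughout, $d\ge n\ge1$ and $N\ge n+1$. We write $\cK$ for the family of $(n+1)$-element subsets of $[N]$, and $\cE_n$ for the set of configurations $\cX=(x_1,\dots,x_N)\in(\bbr^d)^N$ contained in an $(n-1)$-dimensional affine subspace. Euclidean norms are denoted by $|\cdot|$. For fixed masses $m_1,\dots,m_N>0$ we set
\[
\|\cX\|^2:=\sum_i m_i|x_i|^2,\qquad \bar x:=\frac{\sum_i m_ix_i}{\sum_i m_i},\qquad
\bC:=\sum_i m_i(x_i-\bar x)(x_i-\bar x)^\top,
\]
and $E:=\tr\bC$. Distances between configurations refer to $\|\cdot\|$. The \emph{$p$-variation} of a trajectory is the supremum of $\sum_j\|\cX(t_{j+1})-\cX(t_j)\|^p$ over increasing sequences of times. Thus the $1$-variation is the length.

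\section{Construction of the switching model}\label{sec:2}

For $S\in\cK$ let $V_S(\cX):=\Vol_n(x_j:j\in S)^2$. If $W$ is the $d\times n$ matrix of edge vectors issuing from one vertex of $S$, then $V_S=\det(W^\top W)/(n!)^2$. Hence $V_S$ is a non-negative homogeneous polynomial of degree $2n$. Given locally integrable weights $a_S:[0,\infty)\to[0,\infty)$, we consider
\begin{equation}\label{B-1}
\begin{cases}
\displaystyle m_i\dot x_i=-\sum_{S\in\cK}a_S(t)\nabla_{x_i}V_S(\cX),\quad \text{for a.e. } t>0,\\
x_i(0)=x_i^0\in\bbr^d,\quad i\in[N].
\end{cases}
\end{equation}
Solutions are locally absolutely continuous. We call $S$ \emph{persistent} if $\int_0^\infty a_S\,\dd t=\infty$.

The following identities describe the force exerted by one simplex.

\begin{proposition}\label{P2.1}
Let $\Pi_S$ be the orthogonal projection onto $\mathrm{span}\{x_i-x_j:i,j\in S\}$. For $i\in S$, the vector $\nabla_{x_i}V_S$ lies in the range of $\Pi_S$, and
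\[
|\nabla_{x_i}V_S|^2=\frac4{n^2}\Vol_{n-1}(x_j:j\in S\setminus\{i\})^2\,V_S,
\]
where $\Vol_0:=1$. Moreover,
\[
\sum_{i\in S}\nabla_{x_i}V_S=0,\qquad \sum_{i\in S}x_i(\nabla_{x_i}V_S)^\top=2V_S\Pi_S.
\]
\end{proposition}

\begin{proof}
If $V_S=0$, then $\nabla V_S=0$ because $V_S\ge0$. Suppose $V_S>0$, and let $H$ be the foot of the altitude from $x_i$. As in \cite[Appendix A]{KPS}, the base-times-height formula gives
\[
V_S=\frac{\Vol_{n-1}^2}{n^2}|x_i-H|^2,\qquad \nabla_{x_i}V_S=\frac{2\Vol_{n-1}^2}{n^2}(x_i-H).
\]
This proves the first two assertions, and translation invariance proves the third. For the last one, apply $I+\varepsilon Q$ to all points, where $Q$ is any $d\times d$ matrix, and differentiate at $\varepsilon=0$:
\[
\sum_{i\in S}\langle\nabla_{x_i}V_S,Qx_i\rangle=2V_S\tr\big((W^\top W)^{-1}W^\top QW\big)=2V_S\tr(Q\Pi_S).\qedhere
\]
\end{proof}

\begin{example}\label{E2.1}
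(1) For $n=1$ and $m_i=1$, system \eqref{B-1} is \eqref{A-1} with $a_{ij}=2a_{\{i,j\}}$. For general $n$, equal masses and equal constant weights give the all-to-all model of \cite{KPS}. Their reduced model has constant weights supported on a subfamily of $\cK$, and its normalization by the degree of particle $i$ is absorbed in $m_i$.

\noindent(2) Suppose the weights have the form $\psi_S(t,\cX)$, with $\psi_S\ge0$ Borel and locally bounded. Any solution then solves \eqref{B-1} with $a_S(t):=\psi_S(t,\cX(t))$. Our results therefore cover distance-dependent and bounded-confidence couplings.

\noindent(3) Let $n=d=2$ and take the triangle with vertices $(0,0)$, $(1,0)$, $(2,1)$. The third particle starts moving towards $(2,0)$, so it leaves the initial convex hull at once.
\end{example}

\section{Emergent behaviors}\label{sec:3}

We first record the quantities that are conserved or monotone for all weights.

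\begin{lemma}\label{L3.1}
System \eqref{B-1} has a unique global solution. The particles stay in the affine hull of the initial data, $\bar x$ is constant, and
\begin{equation}\label{C-1}
\dot\bC=-4\sum_Sa_SV_S\Pi_S,\qquad \dot E=-4n\sum_Sa_SV_S.
\end{equation}
Furthermore,
\begin{equation}\label{C-2}
E(\cX(s))-E(\cX(t))\le n\dist(\cX(s),\cE_n)^2,\qquad 0\le s\le t.
\end{equation}
\end{lemma}

\begin{proof}
Carath\'eodory's theorem gives local existence and uniqueness. The invariance of the affine hull, the conservation of $\bar x$ and \eqref{C-1} follow from Proposition \ref{P2.1}, since $\tr\Pi_S=n$ when $V_S>0$. As $E$ does not increase, the solution is bounded and hence global.

The least-squares affine subspace passes through $\bar x$. Thus $\dist(\cX(s),\cE_n)^2=\tr(Q\bC(s))$ for some orthogonal projection $Q$ whose kernel has dimension $n-1$. If $V_S>0$, then $\tr(Q\Pi_S)=n-\tr((I-Q)\Pi_S)\ge1$. By \eqref{C-1},
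\[
-\dot E\le-n\frac{\dd}{\dd t}\tr(Q\bC).
\]
Integrating and using $\tr(Q\bC(t))\ge0$ gives \eqref{C-2}.
\end{proof}

By \eqref{C-1}, the function $\sum_Sa_SV_S$ is integrable on $[0,\infty)$. The next lemma, which is the main step, turns this into control of the displacement. The auxiliary function $y$ will be needed only in Section \ref{sec:4}.

\begin{lemma}[Displacement estimate]\label{L3.2}
Let $f_1,\dots,f_r$ be non-negative polynomials on $\bbr^D$. There is a constant $C$ with the following property. Let $x$ and $y$ map $[s,t]$ into the closed unit ball, with $x$ absolutely continuous and $y$ measurable. Suppose that
\[
\dot x=-\sum_{i=1}^ra_i\nabla f_i(y)\quad\text{a.e.},
\]
where the $a_i$ are non-negative integrable functions. Then
\[
|x(t)-x(s)|^2\le C\int_s^t\Big(\sum_{i=1}^ra_if_i(y)+|x-y|\,|\dot x|\Big)\dd\tau.
\]
\end{lemma}

\begin{proof}
See Appendix \ref{app:A}.
\end{proof}

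We can now answer (Q).

\begin{theorem}[Convergence under arbitrary switching]\label{T3.1}
There is a constant $C$, depending only on $n$, $N$ and the masses, such that every solution of \eqref{B-1} satisfies \eqref{A-2}. Consequently:
\begin{enumerate}
\item the limit $\cX^\infty:=\lim_{t\to\infty}\cX(t)$ exists, and the $2$-variation of the trajectory is at most $CE(\cX^0)$;
\item $V_S(\cX^\infty)=0$ for every persistent simplex $S$;
\item $\|\cX(t)-\cX^\infty\|\le\sqrt{nC}\,\dist(\cX(t),\cE_n)$ for all $t\ge0$.
\end{enumerate}
\end{theorem}

\begin{proof}
The affine hull of the initial data embeds isometrically in $\bbr^{N-1}$. By Lemma \ref{L3.1} we may therefore assume $d=N-1$ and $\bar x=0$. For $\lambda>0$, the curve $\lambda\cX$ solves \eqref{B-1} with weights $\lambda^{2-2n}a_S$, and both sides of \eqref{A-2} scale by $\lambda^2$. So we may also assume $E(\cX^0)\le1$.

In the variables $\sqrt{m_i}\,x_i$, the solution stays in the unit ball and satisfies the hypothesis of Lemma \ref{L3.2} with $y=x$. The polynomials are the $V_S$ written in these variables, and they depend only on $n$, $N$ and the masses. Lemma \ref{L3.2} and \eqref{C-1} give \eqref{A-2}.

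Since $E(\cX(t))$ is non-increasing and non-negative, \eqref{A-2} shows that $\cX(t)$ is Cauchy as $t\to\infty$. Summing \eqref{A-2} over consecutive intervals bounds the $2$-variation. If $S$ is persistent and $V_S(\cX^\infty)>0$, then $\int_0^\infty a_SV_S\,\dd t=\infty$, contrary to \eqref{C-1}. Assertion (3) follows from \eqref{A-2} and \eqref{C-2}.
\end{proof}

In the linear model, consensus can only occur at the initial average. In codimension one, the limiting subspace is likewise independent of the switching.

\begin{corollary}\label{C3.1}
Suppose that every configuration on which all persistent simplices degenerate belongs to $\cE_n$. This holds, for instance, if all simplices are persistent. Then $\cX^\infty\in\cE_n$. If also $d=n$, then the affine hull of $\cX^\infty$ is
\[
\bar x^0+\mathrm{range}\big(\bC(0)-\lambda_{\min}I\big),
\]
where $\lambda_{\min}$ is the smallest eigenvalue of $\bC(0)$.
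\end{corollary}

\begin{proof}
The first assertion follows from Theorem \ref{T3.1}(2). If $d=n$, then $V_S\Pi_S=V_SI$, so \eqref{C-1} gives $\bC(\infty)=\bC(0)-\lambda I$ for some $\lambda$. This matrix is positive semidefinite and singular, whence $\lambda=\lambda_{\min}$. Its range is spanned by the vectors $x_i^\infty-\bar x^0$.
\end{proof}

For $n=1$, and for constant weights with any $n$, trajectories have finite length by the arguments of \cite{HT} and \cite{Lo} respectively. One might therefore suspect that the $2$-variation in Theorem \ref{T3.1} comes from the method. The next theorem shows that it belongs to the model.

\begin{theorem}[Optimality of the exponent]\label{T3.2}
Let $n\ge2$ and $q\ge2$ be integers, let $N=n+2q+1$, and let $m_i=1$. There are times $0=\tau_0<\tau_1<\cdots$ with $\tau_{k+1}-\tau_k\ge1$, weights $a_S(t)\in\{0,1\}$ that are constant on each $[\tau_k,\tau_{k+1})$, and a solution of \eqref{B-1} such that
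\[
\|\cX(\tau_{2k+1})-\cX(\tau_{2k})\|\asymp k^{-\frac q{2q-2}}\qquad\text{as }k\to\infty.
\]
This solution has infinite $p$-variation for $1\le p\le2-2/q$. In particular, it has infinite length.
\end{theorem}

\begin{proof}
See Appendix \ref{app:B}.
\end{proof}

In \eqref{B-1}, all vertices of a simplex use the same weight. The analogue of type-symmetry is
\begin{equation}\label{C-3}
\dot x_i=-\sum_{S\ni i}a_{S,i}\nabla_{x_i}V_S,\qquad 0\le a_{S,i}\le Ka_{S,j}\quad\text{for } i,j\in S.
\end{equation}
For $n=1$, solutions converge whatever the value of $K$ \cite{HT}. For $n=2$, no $K>1$ guarantees this.

\begin{proposition}[Rotation under weak asymmetry]\label{P3.1}
Let $n=d=2$ and $K>1$. For all large $N$ there are constant weights as in \eqref{C-3} for which a regular $N$-gon rotates with constant nonzero angular velocity.
\end{proposition}

\begin{proof}
Identify $\bbr^2$ with $\mathbb C$, put $\alpha=\pi/N$, and let $x_j=e^{\mathrm i(2j\alpha+\varphi)}$ with indices modulo $N$. We use only the triangles $S_j=\{j-1,j,j+1\}$. They have a common area $g>0$, independent of $\varphi$. The gradient of the area of a positively oriented triangle $(z_1,z_2,z_3)$ with respect to $z_1$ is $\frac{\mathrm i}2(z_3-z_2)$. Hence
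\[
\nabla_{x_j}V_{S_j}=2g\sin(2\alpha)\,x_j,\qquad \nabla_{x_j}V_{S_{j\pm1}}=-2g\sin\alpha\;e^{\pm3\mathrm i\alpha}x_j.
\]
Choose $a_{S_j,j}=\cos(3\alpha)/\cos\alpha$ and $a_{S_{j\pm1},j}=1\pm\varepsilon$. The radial terms cancel, and the velocity in \eqref{C-3} equals $4\mathrm i\varepsilon g\sin\alpha\sin(3\alpha)\,x_j$. Thus $\varphi(t)=4\varepsilon g\sin\alpha\sin(3\alpha)\,t$ gives a solution. For $N$ large and $\varepsilon>0$ small, all three weights are as close to $1$ as we wish.
\end{proof}

\section{Reduced model with changing batches}\label{sec:4}

We return to the computational purpose of the reduced model. At step $k$, choose any batch of simplices and give them step sizes $h_S^k>0$. Put $h_S^k=0$ for the others, and update
\begin{equation}\label{D-1}
x_i^{k+1}=x_i^k-\frac1{m_i}\sum_{S\in\cK}h_S^k\nabla_{x_i}V_S(\cX^k),\qquad i\in[N].
\end{equation}
A batch may consist of one simplex, in which case the cost of a step is independent of $N$. The choice may depend on the whole past, and the step sizes need not tend to zero. Set
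\[
\mu:=\min_im_i,\qquad G:=\frac{2^{n+1}(n+1)}{(n!)^2\mu^n}.
\]

\begin{theorem}\label{T4.1}
Suppose that $GE(\cX^0)^{n-1}\sum_Sh_S^k\le2n$ for every $k$. Then the iterates \eqref{D-1} satisfy
\[
\|\cX^l-\cX^k\|^2\le C\big(E(\cX^k)-E(\cX^l)\big),\qquad k\le l,
\]
where $C$ depends only on $n$, $N$ and the masses. They converge to a limit $\cX^\infty$, and $V_S(\cX^\infty)=0$ whenever $\sum_kh_S^k=\infty$.
\end{theorem}

\begin{proof}
Write $E_k=E(\cX^k)$, $\sigma_k=\sum_Sh_S^kV_S(\cX^k)$ and $\delta_k=\|\cX^{k+1}-\cX^k\|$. By Proposition \ref{P2.1}, the iterates stay in the initial affine hull, $\bar x$ is conserved, and
\[
E_{k+1}=E_k-4n\sigma_k+\delta_k^2.
\]
Every squared edge length is at most $2E/\mu$. Hadamard's inequality and Proposition \ref{P2.1} then give $\sum_im_i^{-1}|\nabla_{x_i}V_S|^2\le GE^{n-1}V_S$. By the Cauchy--Schwarz inequality, $\delta_k^2\le GE_k^{n-1}\sigma_k\sum_Sh_S^k$. Induction on $k$ now yields $E_k\le E_0$ and
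\begin{equation}\label{D-2}
\delta_k^2\le2n\sigma_k\le E_k-E_{k+1}.
\end{equation}

Normalize and change variables as in the proof of Theorem \ref{T3.1}. Apply Lemma \ref{L3.2} to the piecewise linear interpolation of the iterates, with $y=\cX^k$ and $a_S=h_S^k$ on $[k,k+1)$. By \eqref{D-2}, this interval contributes $\sigma_k+\delta_k^2/2\le E_k-E_{k+1}$ to the integral. This proves the inequality, and convergence follows. The last assertion holds because $\sum_k\sigma_k<\infty$.
\end{proof}

\begin{example}
Following the random batch method \cite{JLL}, split the particles at each step, uniformly and independently, into groups of a fixed size that divides $N$ and is at least $n+1$. Let $h_S^k=h$ if $S$ lies in a group and $h_S^k=0$ otherwise, with $h>0$ small enough for Theorem \ref{T4.1}. Then every realization converges. Almost surely each simplex is used infinitely often, and in that case the limit lies in $\cE_n$.
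\end{example}

\section{Conclusion}\label{sec:5}

The simplex-volume model shares with the linear consensus model the property that symmetric coupling forces convergence under arbitrary switching, and this persists in discrete time. Finite length and tolerance of asymmetry do not carry over to higher order. Two quantitative questions remain open. Our constant $C$ comes from a stratification, and we have no explicit bound for it in terms of $N$. Also, Theorem \ref{T3.2} approaches the exponent $2$ by increasing $N$, so the optimal variation exponent for a fixed number of particles is not determined here.

\appendix

\section{Proof of Lemma \ref{L3.2}}\label{app:A}

We show that the curve is almost orthogonal to every Lipschitz vector field tangent to a suitable stratification. We then bound the displacement of any such curve by descending induction on the dimension of the strata. The induction needs a quantity stronger than displacement, which also measures the area swept out by the curve.

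\subsection{The stratification}

Put $M=D+1$ and $f_0=0$. For $0\le i\le r$, let $Z_i\subset\bbr^M$ be the graph of $f_i$ over the closed unit ball. Let $\bbb\subset\bbr^M$ be a closed ball containing these sets. We use the existence of Lipschitz stratifications \cite{Pa1, Pa2}, \cite[Theorem 2.6]{NV}, in the form given by their characterization through vector fields \cite[Proposition 1.5]{Pa1}.

\begin{theorem}[Mostowski, Parusi\'nski, Nguyen--Valette]\label{TA.1}
There are closed semialgebraic sets $\emptyset\ne\Sigma^0\subset\Sigma^1\subset\dots\subset\Sigma^M=\bbb$ and a constant $\Lambda\ge1$ with the following properties, where $\Sigma^{-1}=\emptyset$.
\begin{enumerate}
\item Each $\Sigma^k\setminus\Sigma^{k-1}$ is empty or a $k$-dimensional $C^1$ submanifold. Its components are called strata, and each $Z_i$ is a union of strata.
\item Call a vector field \emph{stratified} if at each point of its domain it is tangent to the stratum through that point. If $k\ge1$ and $W$ is compact with $\Sigma^{k-1}\subset W\subset\Sigma^k$, then every $L$-Lipschitz stratified field on $W$ extends to a $\Lambda L$-Lipschitz stratified field on $\bbb$.
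\end{enumerate}
\end{theorem}

We have arranged $\Sigma^0\ne\emptyset$ by requiring one point to be a stratum. The usual statement of (2) also involves a bound for the field on the lowest nonempty skeleton. That bound is zero here, since stratified fields vanish on $\Sigma^0$. We write $\rho_k=\dist(\cdot,\Sigma^k)$, and $B(u,R)$ denotes an open ball. Constants below may depend on the stratification.

An \emph{admissible curve} is an absolutely continuous curve $\gamma:[s,t]\to\bbb$, together with an integrable function $w\ge0$, such that
\[
|\langle\xi(\gamma),\dot\gamma\rangle|\le\Lip(\xi)\,w\quad\text{a.e.}
\]
for every Lipschitz stratified field $\xi$ on $\bbb$. Its \emph{cost} is $\omega(\gamma):=\int_s^tw$. Subarcs and concatenations of admissible curves are admissible, and the cost is additive. Set $\Delta(\gamma):=\gamma(t)-\gamma(s)$ and
\[
A(\gamma):=\sup_\eta\Big|\int_s^t\big\langle\eta(\gamma(\tau))-\eta(\gamma(s)),\dot\gamma(\tau)\big\rangle\,\dd\tau\Big|,
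\]
where $\eta$ runs over \emph{all} $1$-Lipschitz maps $\bbb\to\bbr^M$. The choice $\eta(z)=z$ and the trivial upper bound give
\begin{equation}\label{X-1}
\tfrac12|\Delta(\gamma)|^2\le A(\gamma)\le\max_\tau|\gamma(\tau)-\gamma(s)|\cdot\mathrm{length}(\gamma).
\end{equation}
If $\gamma$ is the concatenation of $\gamma_1,\dots,\gamma_l$, and $\gamma_j$ starts at $z_j$, then
\begin{equation}\label{X-2}
A(\gamma)\le\sum_jA(\gamma_j)+\sum_j|z_j-z_1|\,|\Delta(\gamma_j)|\le l\sum_jA(\gamma_j).
\end{equation}
The second inequality uses $|z_j-z_1|\le\sum_{i<j}|\Delta(\gamma_i)|$ and $|\Delta(\gamma_i)||\Delta(\gamma_j)|\le A(\gamma_i)+A(\gamma_j)$. Finally, for admissible $\gamma$ and stratified $\xi$, the definitions give
\begin{equation}\label{X-3}
|\langle\xi(\gamma(s)),\Delta(\gamma)\rangle|\le\Lip(\xi)\big(\omega(\gamma)+A(\gamma)\big).
\end{equation}

\begin{proposition}\label{PA.1}
There is a constant $C$ such that $A(\gamma)\le C\omega(\gamma)$ for every admissible curve.
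\end{proposition}

Let us first deduce Lemma \ref{L3.2}. We compare the graph of a function with the zero section, a device familiar from bi-Lipschitz contact equivalence (see \cite{RV}). Let $\xi=(\xi',\xi'')$, with values in $\bbr^D\times\bbr$, be stratified and $L$-Lipschitz. Since the $Z_i$ are unions of strata, for $|y|\le1$ we have
\[
\xi''(y,0)=0,\qquad \xi''(y,f_i(y))=\langle\nabla f_i(y),\xi'(y,f_i(y))\rangle.
\]
The points $(y,0)$ and $(y,f_i(y))$ are at distance $f_i(y)$. Therefore
\[
|\langle\nabla f_i(y),\xi'(y,0)\rangle|\le L\Gamma f_i(y),\qquad \Gamma:=1+\max_{i}\max_{|z|\le1}|\nabla f_i(z)|.
\]
Also $|\xi'(x,0)-\xi'(y,0)|\le L|x-y|$. So for $x$ and $y$ as in Lemma \ref{L3.2}, the curve $\gamma=(x,0)$ is admissible with
\[
w=\Gamma\sum_ia_if_i(y)+|x-y|\,|\dot x|.
\]
The lemma follows from Proposition \ref{PA.1} and \eqref{X-1}. It remains to prove the proposition.

\subsection{Curves with nodes on one skeleton}

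Fix $c:=1/(16\Lambda)$. Near one of its points, a skeleton may consist of several layers that are arbitrarily close to each other. We need to know only that their number is bounded and that each is nearly flat.

\begin{lemma}\label{LA.1}
There is an integer $\nu_*$ with the following property. Let $1\le k\le M$, $u\in\Sigma^k\setminus\Sigma^{k-1}$ and $R=\rho_{k-1}(u)$. Then $\Sigma^k\cap B(u,cR)$ is a union of at most $\nu_*$ sets, called sheets, such that for any $z,z'$ in the same sheet there is a stratified field $\xi$ on $\bbb$ with
\[
\Lip(\xi)\le\Lambda/R,\qquad \langle\xi(z),z'-z\rangle\ge\tfrac12|z'-z|.
\]
\end{lemma}

\begin{proof}
Let $T$ be the tangent space of $\Sigma^k$ at $u$, and let $v\in T$ be a unit vector. The field equal to $0$ on $\Sigma^{k-1}$ and to $v$ at $u$ is $1/R$-Lipschitz. Let $\xi_v$ be an extension given by Theorem \ref{TA.1}. Then $|\xi_v-v|\le1/4$ on $\bbb\cap B(u,4cR)$.

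The ball $B(u,4cR)$ misses $\Sigma^{k-1}$, so $\Sigma^k$ is a $k$-manifold there. Each of its tangent spaces passes within $1/4$ of every unit vector of $T$. It is thus the graph of a linear map $T\to T^\perp$ of norm at most $1/\sqrt{15}<1/2$.

Use coordinates $(z_1,z_2)\in T\times T^\perp$ centered at $u$, and put
\[
\Omega=\{z_1\in T:|z_1|<cR\},\qquad U=\Omega\times\{|z_2|<3cR\}\subset B(u,4cR).
\]
The projection $\Sigma^k\cap U\to\Omega$ is a local diffeomorphism. Fix a point of $\Sigma^k\cap B(u,cR)$. Every segment in $\Omega$ starting at its projection has a unique lift starting at that point. Indeed, the slope bound keeps $|z_2|\le2cR$ along a partial lift, and $\Sigma^k$ is closed, so the lift stays in a compact subset of $\Sigma^k\cap U$ and can be continued. The endpoint of the lift depends continuously on the segment. Hence the chosen point lies on the graph of a $C^1$ map $h:\Omega\to T^\perp$ with $\|Dh\|\le1/2$, and this graph is contained in $\Sigma^k\cap U$.

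Two such maps that agree at one point agree on $\Omega$, because their coincidence set is open and closed. Their number is therefore at most the cardinality of the discrete set $\Sigma^k\cap U\cap\{z_1=0\}$. This set is the intersection of $\Sigma^k$ with an affine subspace and a ball. The members of a semialgebraic family have a bounded number of connected components \cite[Chapter 3]{vdD}, which gives a bound $\nu_*$ independent of $u$.

The sheets are the intersections of these graphs with $B(u,cR)$. For distinct $z,z'$ in one sheet, let $v$ be the direction of the $T$-component of $z'-z$. Since $h$ is $\frac12$-Lipschitz,
\[
\langle\xi_v(z),z'-z\rangle\ge\Big(\frac2{\sqrt5}-\frac14\Big)|z'-z|\ge\frac12|z'-z|.\qedhere
\]
\end{proof}

We regard each point of the finite set $\Sigma^0$ as a sheet, and enlarge $\nu_*$ so that $|\Sigma^0|\le\nu_*$. The \emph{nodes} of a concatenation are the endpoints of its pieces.

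\begin{lemma}\label{LA.2}
Let $\gamma$ be a concatenation of admissible curves $\gamma_1,\dots,\gamma_l$ with $A(\gamma_j)\le K\omega(\gamma_j)$. Suppose that all nodes lie in $\Sigma^0$, or that all lie in one set $\Sigma^k\cap B(u,cR)$ as in Lemma \ref{LA.1}. Then $A(\gamma)\le K'\omega(\gamma)$, where $K'$ depends only on $K$ and $\nu_*$.
\end{lemma}

\begin{proof}
Label each node by a sheet containing it. By induction on $\nu$, we find a constant $K_\nu$ that works when at most $\nu$ labels occur. Put $K_0=0$.

Cut $\gamma$ at all nodes having the same label as its initial node. This gives excursions $\beta_1,\dots,\beta_h$, each with both ends on that sheet, possibly followed by a tail. Each excursion, and the tail, consists of at most two of the $\gamma_j$ and at most one concatenation whose nodes carry at most $\nu-1$ labels. The latter is absent if $\nu=1$. By \eqref{X-2}, the excursions and the tail satisfy
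\[
A\le K''\omega,\qquad K'':=3\max(K,K_{\nu-1}).
\]

If the nodes lie in $\Sigma^0$, then $\Delta(\beta_i)=0$. Otherwise, Lemma \ref{LA.1} and \eqref{X-3} give
\[
|\Delta(\beta_i)|\le\frac{2\Lambda}R(1+K'')\,\omega(\beta_i),
\]
and any two nodes are within $2cR$ of each other. In both cases, the first inequality in \eqref{X-2} shows that the concatenation $\beta$ of all the excursions satisfies
\[
A(\beta)\le\big(K''+4c\Lambda(1+K'')\big)\omega(\beta)\le(2K''+1)\,\omega(\beta).
\]
Appending the tail and using \eqref{X-2} again, we may take $K_\nu=2(2K''+1)$. Set $K'=K_{\nu_*}$.
\end{proof}

\subsection{Proof of Proposition \ref{PA.1}}

For $1\le k\le M+1$, consider the following statement.

\begin{quote}
$(\mathrm P_k)$: There are $c_k\in(0,1]$ and $C_k\ge1$ such that $A(\gamma)\le C_k\omega(\gamma)$ for every admissible curve that stays within distance $c_k\rho_{k-1}(z_0)$ of its initial point $z_0$.
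\end{quote}

Let $(\mathrm P_0)$ be the proposition itself. Statement $(\mathrm P_{M+1})$ is trivial, because $\rho_M=0$ on $\bbb$. Assume $(\mathrm P_{k+1})$ for some $0\le k\le M$, and write $b=c_{k+1}$ and $K=C_{k+1}$. We prove $(\mathrm P_k)$.

\medskip
\noindent\emph{Step 1: localization.} This step is needed only for $k\ge1$. Put $c_k=bc/10$, let $\gamma$ be as in $(\mathrm P_k)$, and let $R_0=\rho_{k-1}(z_0)$. We may assume $R_0>0$. If $\rho_k(z_0)\ge cR_0/10$, then $(\mathrm P_{k+1})$ applies to $\gamma$ and we are done.

Otherwise, let $u$ be a point of $\Sigma^k$ nearest to $z_0$. Then $R:=\rho_{k-1}(u)>R_0/2$, and $\gamma$ stays within $cR_0/5$ of $u$. Any point of $\Sigma^k$ nearest to a point of $\gamma$ is thus within $2cR_0/5$ of $u$, and so lies in $B(u,cR)$.

\medskip
\noindent\emph{Step 2: subdivision.} Fix $\varepsilon>0$. Replace $w$ by $w+\varepsilon|\dot\gamma|$, and call the new cost $\omega_\varepsilon$. Given $z_j$, put $r_j=\max(\rho_k(z_j),\varepsilon)$. Follow $\gamma$ from $z_j$ until it first reaches distance $br_j$ from $z_j$, and call this arc $\gamma_j$ and its endpoint $z_{j+1}$. Since $\gamma$ has finite length, we obtain finitely many complete arcs $\gamma_0,\dots,\gamma_{l-1}$, followed by a last arc $\gamma_l$ that stays within $br_l$ of $z_l$. We have
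\begin{equation}\label{X-4}
A(\gamma_j)\le K\omega_\varepsilon(\gamma_j),\qquad 0\le j\le l.
\end{equation}
This follows from $(\mathrm P_{k+1})$ if $\rho_k(z_j)\ge\varepsilon$, and from the upper bound in \eqref{X-1} otherwise. If $l=0$, then $A(\gamma)\le K\omega_\varepsilon(\gamma)$, which is the bound we seek. So assume $l\ge1$. For $j<l$ we have $|\Delta(\gamma_j)|=br_j$ and $r_{j+1}\le2r_j$. By \eqref{X-1} and \eqref{X-4},
\begin{equation}\label{X-5}
r_j^2+r_{j+1}^2\le\frac{10K}{b^2}\,\omega_\varepsilon(\gamma_j),\qquad 0\le j<l.
\end{equation}

\medskip
\noindent\emph{Step 3: moving the nodes to $\Sigma^k$.} Let $u_j$ be a point of $\Sigma^k$ nearest to $z_j$, and let $\ell_j=|z_j-u_j|\le r_j$. The segment $[u_j,z_j]$ lies in $\bbb$. It is orthogonal at $u_j$ to the stratum through $u_j$, and hence to $\xi(u_j)$ for every stratified $\xi$. Traversed at unit speed in either direction, it is therefore admissible with $w=\ell_j$. Its cost is $\ell_j^2$, and it has $A\le\ell_j^2$ by \eqref{X-1}.

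For $j<l$, let $\tilde\gamma_j$ be the segment from $u_j$ to $z_j$, followed by $\gamma_j$ with the cost $\omega_\varepsilon$, followed by the segment from $z_{j+1}$ to $u_{j+1}$. By \eqref{X-2} and \eqref{X-4}, $A(\tilde\gamma_j)$ is at most $3K$ times the cost of $\tilde\gamma_j$. By \eqref{X-5}, the concatenation $\tilde\gamma$ of these curves has cost at most $(1+10K/b^2)\,\omega_\varepsilon(\gamma)$. Its nodes $u_j$ satisfy the hypothesis of Lemma \ref{LA.2}, by Step 1 if $k\ge1$ and trivially if $k=0$. Hence
\[
A(\tilde\gamma)\le C'\omega_\varepsilon(\gamma),
\]
where $C'$ depends only on $K$, $b$ and $\nu_*$.

Now concatenate four curves: the segment from $z_0$ to $u_0$, the curve $\tilde\gamma$, the segment from $u_l$ to $z_l$, and $\gamma_l$. The result is $\gamma$ with detours inserted, each of which runs along a segment and back. These detours contribute nothing to line integrals, so they do not change $A$. By \eqref{X-2}, \eqref{X-4} and \eqref{X-5},
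\[
A(\gamma)\le4\big(r_0^2+A(\tilde\gamma)+r_l^2+A(\gamma_l)\big)\le C_k\,\omega_\varepsilon(\gamma),
\]
with $C_k\ge K$ independent of $\gamma$ and $\varepsilon$. Letting $\varepsilon\to0$ proves $(\mathrm P_k)$ and completes the induction. \qed

\section{Proof of Theorem \ref{T3.2}}\label{app:B}

By Lemma \ref{L3.1} it suffices to treat $d=n$. Then $V_S=g_S^2$, where the polynomial $g_S$ is the signed volume for some ordering of $S$.

\medskip
\noindent\emph{Step 1: a tangency of order $q$.} We construct a configuration $\cX^*$, a family $\mathcal S\subset\cK$ and one further simplex $S_*$ with the following properties.
\begin{enumerate}
\item[(i)] The functions $g_S$, $S\in\mathcal S$, vanish at $\cX^*$ and have linearly independent gradients there. Thus their common zero set is a smooth manifold $\cM$ near $\cX^*$.
\item[(ii)] For a suitable sign, $g:=\pm g_{S_*}$ satisfies $\nabla g(\cX^*)\ne0$ and $g|_\cM=\theta^q$. Here $\theta$ is a smooth function on $\cM$ with $\theta(\cX^*)=0$ and $\nabla_\cM\theta(\cX^*)\ne0$.
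\end{enumerate}
The construction is von Staudt's classical method of multiplying numbers by incidences.

First let $n=2$. Name the $2q+3$ particles $\mathsf O,\mathsf A,\mathsf B,\mathsf E$, $\mathsf P_1,\dots,\mathsf P_q$, $\mathsf Q_1,\dots,\mathsf Q_{q-1}$. In $\cX^*$, place
\[
\mathsf O=(0,0),\quad \mathsf A=(2,0),\quad \mathsf B=(1,2),\quad \mathsf E=(1,1),\quad \mathsf P_1=(1,0),
\]
and put all other particles at $(0,0)$. Let $\mathcal S$ consist of $\{\mathsf B,\mathsf E,\mathsf P_1\}$ and, for $1\le j<q$, the triples
\[
\{\mathsf O,\mathsf E,\mathsf Q_j\},\quad\{\mathsf A,\mathsf P_j,\mathsf Q_j\},\quad
\{\mathsf O,\mathsf P_1,\mathsf P_{j+1}\},\quad\{\mathsf B,\mathsf Q_j,\mathsf P_{j+1}\}.
\]
In each triple the first two points are distinct at $\cX^*$, so $g_S=0$ says that the third point is on their line. At $\cX^*$, the two lines prescribed for $\mathsf Q_j$ are $\mathsf{OE}$ and $\mathsf{OA}$, and those prescribed for $\mathsf P_{j+1}$ are $\mathsf{OA}$ and $\mathsf{OB}$. Both pairs are transversal. The Jacobian with respect to $\mathsf P_1,\mathsf Q_1,\mathsf P_2,\dots,\mathsf P_q$ is thus block triangular of full row rank. This proves (i), and shows that $\cM$ is parametrized by $\mathsf O,\mathsf A,\mathsf B,\mathsf E$ and the position of $\mathsf P_1$ on the line $\mathsf{BE}$.

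No three of $\mathsf O,\mathsf A,\mathsf B,\mathsf E$ are collinear. So there is a projective chart $(u,v)$, depending smoothly on these four points, in which $\mathsf O=(0,0)$, $\mathsf E=(1,1)$, and $\mathsf A$, $\mathsf B$ are at infinity on the $u$-axis and the $v$-axis. On $\cM$ we have $\mathsf P_1=(1,\vartheta)$ in this chart, where $\vartheta$ is the remaining parameter and $\vartheta(\cX^*)=0$. The incidences give
\[
\mathsf Q_j=(\vartheta^j,\vartheta^j),\qquad \mathsf P_{j+1}=(\vartheta^j,\vartheta^{j+1}).
\]
Take $S_*=\{\mathsf O,\mathsf A,\mathsf P_q\}$. Its signed area has nonzero gradient because $\mathsf O\ne\mathsf A$. It is a nonvanishing smooth multiple of the $v$-coordinate of $\mathsf P_q$, which equals $\vartheta^q$ on $\cM$. Choosing the sign of $g$ and absorbing the $q$-th root of that multiple into $\vartheta$ gives (ii).

For $n>2$, put this configuration in the plane $\bbr^2\times\{0\}\subset\bbr^n$. Add particles $z_3,\dots,z_n$ at the basis vectors $e_3,\dots,e_n$, and adjoin all of them to each of the triples above. In a nearby configuration, each old particle can be written uniquely as
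\[
x=\lambda x'+\sum_{j=3}^n\lambda_jz_j,\qquad x'\in\bbr^2\times\{0\},\qquad \lambda+\sum_{j=3}^n\lambda_j=1,
\]
with $\lambda$ close to $1$. The map sending the configuration to the planar points $x'$ is a submersion near $\cX^*$. By multilinearity, each new signed volume is a nonvanishing smooth multiple of the signed area of the corresponding three points $x'$. Hence (i) and (ii) carry over.

\medskip
\noindent\emph{Step 2: one switching cycle.} Let $\pi$ be the nearest-point projection onto $\cM$, which is smooth near $\cX^*$, and let $\delta(\cX)=\|\cX-\pi\cX\|$. All implied constants below are uniform in a fixed small neighborhood of $\cX^*$. Call $\cX$ \emph{ready} if $\theta(\pi\cX)>0$ and $\delta(\cX)\le\theta(\pi\cX)^{2q}$. Start from a ready configuration $\cX_k$ close to $\cX^*$, and write
\[
\cY_k=\pi\cX_k,\qquad \theta_k=\theta(\cY_k),\qquad \varepsilon=\theta_k^q=g(\cY_k).
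\]

First activate only $S_*$ for one unit of time. Then $\dot\cX=-2g\nabla g$ and $\dot g=-2\|\nabla g\|^2g$. Initially $g=\varepsilon+O(\varepsilon^2)$. Throughout this phase, therefore, $g\asymp\varepsilon$ and $\nabla g=\nabla g(\cY_k)+O(\varepsilon)$. The phase ends at
\[
\cX_k'=\cY_k-\lambda\nabla g(\cY_k)+O(\varepsilon^2),\qquad \lambda=2\int_0^1g\,\dd t\asymp\varepsilon.
\]
In particular,
\begin{equation}\label{Y-1}
\|\cX_k'-\cX_k\|\asymp\theta_k^q.
\end{equation}
The derivative of $\pi$ at $\cY_k$ is the orthogonal projection onto the tangent space of $\cM$. Thus (ii) gives
\begin{equation}\label{Y-2}
\pi\cX_k'=\cY_k-\lambda q\theta_k^{q-1}\nabla_\cM\theta(\cY_k)+O(\varepsilon^2).
\end{equation}

Next activate exactly the simplices of $\mathcal S$. This is the gradient flow of $F=\sum_{S\in\mathcal S}g_S^2$. By (i), $\|\nabla F\|^2\asymp F\asymp\delta^2$. After time $t$ in this phase we therefore have $\delta=O(\varepsilon e^{-\kappa t})$ for a fixed $\kappa>0$, and the total displacement is $O(\varepsilon)$. The smooth fields $D\pi\,\nabla g_S$, $S\in\mathcal S$, vanish on $\cM$, so
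\[
\frac{\dd}{\dd t}\pi\cX=-2\sum_{S\in\mathcal S}g_S\,D\pi\,\nabla g_S=O(\delta^2).
\]
Hence $\pi\cX$ moves by $O(\varepsilon^2)$, however long the phase lasts. By \eqref{Y-2}, $\theta(\pi\cX)\ge\theta_k/2$ throughout, while $\delta\to0$. We can thus stop, after a time at least $1$, at a ready configuration $\cX_{k+1}$.

The middle term of \eqref{Y-2} has size comparable to $\theta_k^{2q-1}$, and the errors are $O(\theta_k^{2q})$. For small $\theta_k$ we conclude that
\begin{equation}\label{Y-3}
\theta_k-\theta_{k+1}\asymp\theta_k^{2q-1},\qquad \|\cY_{k+1}-\cY_k\|=O(\theta_k-\theta_{k+1}).
\end{equation}

\medskip
\noindent\emph{Step 3: iteration.} Start at a point $\cX_0\in\cM$ with $\theta_0>0$, sufficiently close to $\cX^*$. The second estimate in \eqref{Y-3} telescopes, so the trajectory stays within $O(\theta_0)$ of $\cX_0$ and the cycle can be repeated forever. The first estimate gives $\theta_{k+1}^{2-2q}-\theta_k^{2-2q}\asymp1$. Therefore $\theta_k\asymp k^{-1/(2q-2)}$ as $k\to\infty$, and \eqref{Y-1} gives the asserted size of the increments. The sum of their $p$-th powers diverges when $pq\le2q-2$. \qed

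\end{document}
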